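# The Critical Link-Failure Probability of Distributed Resource Allocation under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed resource allocation (DRA) keeps supply equal to demand by transferring resource along the links of a network. A transfer that meets a failed link may be carried out much later. Existing guarantees for the Laplacian-gradient algorithm handle this with a step-rate that shrinks as the delays grow.

We determine when this is unnecessary. Each transfer is late with probability $p$, and an adversary chooses its delay, with no bound. For quadratic costs we prove three results. (1) A delay-independent step-rate exists if $p<p^*$ and does not exist if $p>p^*$, where $p^*=1/(1+\Lambda)$ and $\Lambda$ is the norm of an explicit matrix indexed by the links. (2) The infimum of $p^*$ over all $n$-node networks, link weights and costs is $\Theta(1/\log^2 n)$. (3) For $p\le c/\log^2 n$, the usual delay-free step-rate works on every network, and a bound on the delays enters the convergence time additively.

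The main tool is a sharp localization inequality for transient flows, which extends the localization of electrical flows. For piecewise-quadratic costs, the tolerable failure probability is still positive but can be polynomially small.

**Highlights**

- An exact critical failure probability for resilience to arbitrary delays, on every network.
- A tight worst-case law $\Theta(1/\log^2 n)$, uniform in the weights and the curvatures.
- Convergence at the delay-free step-rate, with all-time feasibility.

## 1. Introduction

Networked systems such as generator fleets and data centers must divide a fixed demand among many agents. The Laplacian-gradient algorithm [3] does so through transfers between neighbours, so demand is met at every iteration. Doostmohammadian and Pequito [1] study its resilience to two disruptions. They compare the link-failure probability with a bond-percolation threshold, and for delays bounded by $\overline\tau$ they give a step-rate bound that decays like $1/\overline\tau$.

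The two disruptions often have the same cause, since a transfer is late because its link failed. This raises the question that we answer here. *How often may links fail before the length of the resulting delays begins to matter?*

Known analyses restrict the delays or alter the algorithm. The margins for sum-preserving dynamics in [1, 2, 4, 5] involve a delay bound. Consensus rules that delay only the neighbour's state do not in general preserve the sum [6]. In asynchronous optimization, long delays are handled by tail conditions [7], by rejecting stale updates [8], or by bounding the number of pending updates [9]. In our model every late transfer may be executed, and arbitrarily many may be pending.

Our contributions are the following.

(i) For quadratic costs, we find the critical failure probability $p^*$ of every network (Theorem 2). Above $p^*$, no step-rate is resilient.

(ii) We prove that $p^*\ge c/\log^2 n$ for all topologies, weights and curvatures, and that this order is attained (Theorem 1 and Corollary 1).

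(iii) At failure probabilities of this order, we prove convergence at the delay-free step-rate, also under a narrow sector-bound nonlinearity (Theorem 3).

(iv) For non-quadratic costs, we prove local and global guarantees and show that the global polylogarithmic bound fails (Theorem 4).

Two earlier ideas are used. Stability criteria given by the spectral radius of a matrix of absolute gains go back to Chazan and Miranker [10] and to Khammash and Pearson [11]. Our criterion has this form. Its necessity needs a separate proof, because our adversary can only postpone a random subset of the transfers.

The second idea is localization. Schild, Rao and Srivastava [12] bounded the norm of the entrywise absolute transfer-current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [13] obtained the optimal $O(\log n)$. To our knowledge, the device of splitting a heat kernel and bounding the halves by entropy dissipation is due to [13]. We must control the whole transient flow, with node masses fixed by the costs and possibly spread over many time scales. The new step is to weight each link by a Green function, which limits that link's total contribution over all scales.

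Section 2 states the problem. Section 3 proves the localization inequality. Section 4 describes the algorithm, and Section 5 analyses its convergence. Section 6 gives examples and Section 7 concludes.

## 2. The DRA Problem with Late Transfers

Let $\mathcal G$ be a connected, simple, undirected graph with $n\ge2$ nodes, $m$ links and link weights $W_e>0$. The agents solve

$$
\min_{x}\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=b ,
$$

starting from a feasible point. The optimizer is $x^*$. Except in Lemma 6 and Section 5.3, each $f_i$ is quadratic with curvature $f_i''=h_i>0$. This covers economic dispatch without capacity limits, and weighted average consensus.

### 2.1 Failure and Delay Model

At each step $k$, each link $e$ issues a transfer. It is executed at step $k+\tau_e(k)$, at both ends simultaneously, as in [1, 2].

**Assumption 1.** The link states $\xi_e(k)\in\{0,1\}$ are independent of one another and of the past, with $\mathbb P(\xi_e(k)=0)=p<1$. If $\xi_e(k)=1$, then $\tau_e(k)=0$. Otherwise the transfer is *late*, and $\tau_e(k)\in\{1,2,\dots,\infty\}$, where $\infty$ means that it is lost. A *policy* decides at each step which pending transfers are executed. It may use the whole history, but not future link states.

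**Definition 1.** A step-rate is *resilient* if $\mathbb E\|x(k)-x^*\|\to0$ for every feasible $x(0)$ and every policy.

We write $a=1-p$. Absolute values and inequalities of vectors and matrices are entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf 1_i$ is a coordinate vector.

## 3. Localization of Flows on Networks

### 3.1 Algebraic Graph Theory

Orient the links arbitrarily. Let $B$ have the column $\sqrt{W_e}(\mathbf 1_i-\mathbf 1_j)$ for each link $e=(i,j)$. Put

$$
L=BB^\top,\qquad H=\operatorname{diag}(h_i),\qquad Q=H^{1/2}B,\qquad A=Q^\top Q .
$$

The nonzero eigenvalues $\lambda_2\le\dots\le\lambda_n$ of $A$ are those of $HL$. The orthogonal projection $\Pi$ onto the range of $A$ is the transfer-current matrix of [12, 13].

**Definition 2.** For $0<\theta<2/\lambda_n$, let

$$
\Gamma=\int_0^\infty|A\exp(-tA)|\,dt,\qquad
\Gamma_\theta=\sum_{k\ge0}|\theta A(I-\theta A)^k|,
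$$

and let $\Lambda=\|\Gamma\|$ and $\Lambda_\theta=\|\Gamma_\theta\|$.

Up to scaling by the weights, $\Gamma(f,e)$ is the total traffic on link $f$ while the network recovers from a unit transfer on link $e$.

**Lemma 1.** *We have $|\Pi|\le\Gamma\le\Gamma_\theta$, so $1\le\Lambda\le\Lambda_\theta$. The matrix $\Gamma_\theta$ is irreducible and tends to $\Gamma$ as $\theta\to0$.*

*Proof.* The first inequality follows from $\int_0^\infty A\exp(-tA)\,dt=\Pi$. For the second, take absolute values and integrate in

$$
A\exp(-tA)=\sum_{k\ge0}\exp(-t/\theta)\frac{(t/\theta)^k}{k!}A(I-\theta A)^k .
$$

Next, $\Gamma_\theta\ge\theta|A|$, and $A(e,f)\ne0$ whenever $e$ and $f$ share a node. This gives irreducibility. Finally, apply dominated convergence to $\Gamma_\theta=\int_0^\infty|A(I-\theta A)^{\lfloor t/\theta\rfloor}|\,dt$. ∎

We will use the local step-rate condition

$$
\eta h_iL_{ii}\le\tfrac12\quad\text{for all }i. \tag{1}
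$$

It implies $\eta\lambda_n\le1$. Since $\lambda_n\ge\max_i h_iL_{ii}$, it allows a step-rate within a factor $4$ of the delay-free stability limit $2/\lambda_n$.

**Theorem 1 (Localization of Transient Flows).** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(a) For every network, all curvatures and every $\eta>0$ satisfying (1), we have $\Lambda\le\Lambda_\eta\le C_0\ln^2n$.*

*(b) For every $n\ge2$, some network with unit weights and some curvatures have $\Lambda\ge c_0\ln^2n$.*

### 3.2 Proof of the Upper Bound

Put $c_e=\eta W_e$, $\mu_i=1/h_i$ and $P=I-\eta HL$. By (1), $P$ is a Markov matrix with $P(i,i)\ge1/2$. It is reversible, since $\mu_iP(i,j)=c_e$ for $e=(i,j)$. Define

$$
q_k(i,v)=P^k(i,v)/\mu_v=q_k(v,i),\qquad r_k(i)=\sum_vq_k(v,i).
$$

For $e=(i,j)$, write $r_k(e)=r_k(i)+r_k(j)$ and $q_k(e,v)=q_k(i,v)+q_k(j,v)$. With $0/0=0$, set

$$
D_k(e,v)=\sqrt{c_e}\,\big(q_k(i,v)-q_k(j,v)\big),\qquad J_k(e,v)=\frac{D_k(e,v)^2}{q_k(e,v)} .
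$$

The matrices $K_k=\eta A(I-\eta A)^k=\eta B^\top P^kHB$ are positive semidefinite and sum to $\Pi$. The Chapman–Kolmogorov identity gives

$$
K_{s+t}(e,f)=\sum_v\mu_vD_s(e,v)D_t(f,v),\qquad
\sum_v\mu_vq_t(i,v)r_l(v)=r_{l+t}(i). \tag{2}
$$

For $T>0$, define the Green function

$$
G_T=\sum_{l\ge0}\psi_T(l)\,r_l,\qquad \psi_T(l)=(1+l/T)^{-2},
$$

on nodes and on links. It is finite, positive and increasing in $T$.

**Lemma 2.** *For every node $v$ and integer $u\ge1$,*

$$
\mu_v\sum_{l+s=u-1}\sum_er_l(e)J_s(e,v)\le4\big(\mu_vr_u(v)\ln n+1\big).
$$

*Proof.* Let $\varphi(t)=t\ln t$. For $t\ge0$ and $s>0$ we have $t\ln(t/s)-t+s\ge(\sqrt t-\sqrt s)^2$. Hence $\mathbb E\varphi(X)-\varphi(\mathbb EX)\ge\operatorname{Var}\sqrt X$ for $X\ge0$. For a nonnegative function $\rho$ on the nodes, it follows that

$$
\begin{aligned}
P\varphi(\rho)(i)-\varphi(P\rho(i))
&\ge P(i,i)\sum_jP(i,j)\Big(\sqrt{\rho(i)}-\sqrt{\rho(j)}\Big)^2\\
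&\ge\frac14\sum_jP(i,j)\frac{(\rho(i)-\rho(j))^2}{\rho(i)+\rho(j)} .
\end{aligned}
$$

Take $\rho_s=P^s(\cdot,v)$ and $E_l=\sum_{o,i}P^l(o,i)\varphi(\rho_{u-l}(i))$. Since $\sum_oP^l(o,i)=\mu_ir_l(i)$, we get

$$
E_{l+1}-E_l\ge\frac{\mu_v}4\sum_er_l(e)J_{u-1-l}(e,v).
$$

Now $E_u=0$. The inequality $-\varphi(t)\le t\ln n+1/n$ gives $-E_0\le\mu_vr_u(v)\ln n+1$. Summing over $l$ completes the proof. ∎

The next lemma charges each time scale to the relative growth of the Green function.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for every integer $T\ge1$ and every vector $\alpha\ge0$,*

$$
\sum_{k=3T}^{6T-1}\alpha^\top|K_k|\alpha\le C_1\ln n\sum_e\alpha_e^2\Big(1-\frac{G_{T/2}(e)}{G_T(e)}\Big).
$$

*Proof.* Let $\mathcal I=\{T,\dots,5T-1\}$. Each $k$ in the sum has at least $T$ representations $k=s+t$ with $s,t\in\mathcal I$. By (2) and the Cauchy–Schwarz inequality, the left side is at most

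$$
\frac1T\sum_v\mu_v\Big(\sum_{s\in\mathcal I}\sum_e\alpha_e|D_s(e,v)|\Big)^2
\le\frac1T\sum_vX(v)\sum_{t\in\mathcal I}\sum_e\frac{\alpha_e^2\,q_t(e,v)}{G_T(e)}, \tag{3}
$$

where $X(v)=\mu_v\sum_{s\in\mathcal I}\sum_eG_T(e)J_s(e,v)$.

For $0\le t\le5T$ we have $\psi_T(l)\le36\,\psi_T(l+t)$. Expand $G_T$ in $X(v)$, group the terms by $u=l+s+1$, and apply Lemma 2. Since $\sum_{u\ge1}\psi_T(u)\le T$, this gives

$$
X(v)\le144\big(\mu_vG_T(v)\ln n+T\big).
$$

By (2), for every node $i$,

$$
\begin{aligned}
\frac1T\sum_{t\in\mathcal I}\sum_vq_t(i,v)X(v)
&\le144\sum_{t\in\mathcal I}\Big(\frac{\ln n}T\sum_l\psi_T(l)r_{l+t}(i)+r_t(i)\Big)\\
&\le144\cdot36\,(4\ln n+1)\sum_{u\ge T}\psi_T(u)r_u(i).
\end{aligned}
$$

For $u\ge T$ we have $\psi_{T/2}(u)\le\frac49\psi_T(u)$. The last sum is therefore at most $2(G_T(i)-G_{T/2}(i))$. Add this bound over the two ends of each link and substitute in (3). ∎

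We also need to show that a link is negligible when $c_eG_T(e)$ is very small or very large.

**Lemma 4.** *For every link $e$ and integer $T\ge1$,*

$$
\sum_{k<6T}K_k(e,e)\le49\,c_eG_T(e),\qquad
\sum_{k\ge T}K_k(e,e)\le\frac{30\,n}{c_eG_T(e)} .
$$

*Proof.* The first bound follows from $K_k(e,e)\le c_er_k(e)$.

For the second, name the ends $i,j$ of $e$ so that $G_T(i)\ge G_T(j)$. Let $U$ solve $\eta LU=\mathbf 1_i-\mathbf 1_j$ with $U(j)=0$. This is the potential of a unit current, so $0\le U\le U(i)\le1/c_e$. Since $(I-P)U=H(\mathbf 1_i-\mathbf 1_j)$, telescoping gives

$$
t_N:=\sum_{k\ge N}K_k(e,e)=c_e(\mathbf 1_i-\mathbf 1_j)^\top P^NU .
$$

Let $\beta=T/(T+1)$ and $R=\sum_{N\ge0}\beta^NP^N$. The rows of $R$ sum to $T+1$, and $\beta^N\ge1/3$ for $N\le T$. Let $\zeta=\mathbb E\beta^{\sigma}$, where $\sigma$ is the time the chain takes to reach $i$ from $j$. The strong Markov property gives $R(j,v)\ge\zeta R(i,v)$. Since $t_N$ is nonnegative and nonincreasing,

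$$
\frac{T+1}3\,t_T\le\sum_N\beta^Nt_N=c_e\sum_v\big(R(i,v)-R(j,v)\big)U(v)\le(1-\zeta)(T+1).
$$

If $\sigma^+$ is the return time from $i$ to $i$, then $1/R(i,i)=1-\mathbb E\beta^{\sigma^+}\ge P(i,j)(1-\zeta)$. Hence

$$
t_T\le\frac{3\mu_i}{c_eR(i,i)} .
$$

From any start, the expected number of visits to $i$ in $T$ consecutive steps is at most $\sum_{l<T}P^l(i,i)\le3R(i,i)$. Therefore

$$
\mu_iG_T(i)=\sum_o\sum_l\psi_T(l)P^l(o,i)\le3nR(i,i)\sum_{s\ge1}s^{-2}\le5nR(i,i).
$$

Combine the last two displays with $G_T(e)\le2G_T(i)$. ∎

*Proof of Theorem 1(a).* The matrix $\Gamma_\eta$ is symmetric and nonnegative. It therefore suffices to bound $\sum_k\alpha^\top|K_k|\alpha$ for unit vectors $\alpha\ge0$.

We have $|K_k|\le\eta|Q|^\top(I-\eta QQ^\top)^k|Q|$, and the right side has norm at most $2\max_i\eta h_iL_{ii}\le1$. Thus the times $k=0,1,2$ contribute at most $3$.

Partition the remaining times into blocks $[3T,6T)$ with $T=1,2,4,\dots$. Call $e$ *active* in block $T$ if

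$$
n^{-4}\le c_eG_T(e)\le n^5 .
$$

By Lemma 4, the sum of $K_k(e,e)$ over the blocks in which $e$ is inactive is at most $79n^{-4}$. Also $|K_k(e,f)|^2\le K_k(e,e)K_k(f,f)$ and $\sum_kK_k(f,f)\le1$. By Cauchy–Schwarz, the times at which $e$ or $f$ is inactive add at most $18n^{-2}$ to $\Gamma_\eta(e,f)$. These terms contribute at most $18mn^{-2}\le9$.

For the remaining terms, apply Lemma 3 in each block, with $\alpha$ restricted to the active links. The active blocks of a link are consecutive. Bound the summand by $1$ in the first of them, and use $1-1/t\le\ln t$ in the others. The logarithms telescope, so

$$
\sum_{T:\ e\text{ active}}\Big(1-\frac{G_{T/2}(e)}{G_T(e)}\Big)\le1+9\ln n .
$$

Hence $\Lambda_\eta\le12+C_1\ln n\,(1+9\ln n)$. ∎

### 3.3 Proof of the Lower Bound

*Proof of Theorem 1(b).* Since $\Lambda\ge1$, we may assume that $n$ is large. Let $N=\lfloor\sqrt n\rfloor$. Take the cylindrical grid with rows $1,\dots,N$, each a cycle of length $N$, and number its nodes row by row. Attach the remaining nodes as leaves to row $N$, and number them last.

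Set $h_i=\epsilon^i$. Then $A=\sum_i\epsilon^iB_iB_i^\top$, where $B_i=B^\top\mathbf 1_i$. Let $v_1,\dots,v_{n-1}$ be the Gram–Schmidt orthonormalization of $B_1,\dots,B_{n-1}$, and let $t_k=\epsilon^{-k-1/2}$.

As $\epsilon\to0$, the terms of $t_kA$ with $i>k$ vanish, while the coefficients of those with $i\le k$ tend to infinity. Hence $\exp(-t_kA)\to I-\sum_{i\le k}v_iv_i^\top$. Since $\Gamma\ge\sum_k|\exp(-t_{k-1}A)-\exp(-t_kA)|$, testing against the all-ones vector gives

$$
\liminf_{\epsilon\to0}\Lambda\ge\frac1m\sum_k\|v_k\|_1^2. \tag{4}
$$

Fix a node $k$ in a row $r$ with $N/2\le r<N$. Then $v_k=B^\top\phi/\|B^\top\phi\|$, where $\phi$ minimizes the energy $\|B^\top\phi\|^2$ subject to $\phi(k)=1$ and $\phi=0$ on later nodes. This function is nonnegative and is harmonic on earlier nodes. Its energy is at most $4$, by comparison with $\mathbf 1_k$.

The energy equals the total current absorbed by the later nodes. The current entering row $r+1$ is the sum of $\phi$ over row $r$, so this sum is at most $4$. By harmonicity, rows $1,\dots,r$ have equal sums. Each of them therefore contains a node where $\phi\le4/N$.

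On rows $1,\dots,r$, the function $\phi$ dominates the harmonic extension of $\mathbf 1_k$ from row $r$. By separation of variables, the value of that extension in row $r-d$ and in the column of $k$ is

$$
\frac1N\sum_{j=0}^{N-1}\frac{\cosh((r-d-\frac12)\omega_j)}{\cosh((r-\frac12)\omega_j)},
\qquad\cosh\omega_j=2-\cos\frac{2\pi j}N .
$$

Each ratio is at least $\exp(-d\omega_j)$, and $0\le\omega_j\le2\pi j/N$. The terms with $j\le N/(2\pi d)$ show that the value is at least $1/(18d)$. Summing the variation of $\phi$ along each row gives

$$
\|B^\top\phi\|_1\ge\sum_{d=1}^{r-1}\Big(\frac1{18d}-\frac4N\Big)\ge\frac{\ln(N/2)}{18}-4 .
$$

Thus $\|v_k\|_1=\Omega(\ln n)$ for $\Omega(n)$ nodes $k$. Since $m=O(n)$, the claim follows from (4). ∎

## 4. The DRA Algorithm

We analyse the delayed dynamics of [1], with the identity as link map and an odd node map $g$:

$$
x_i(k+1)=x_i(k)-\eta\sum_{j\in\mathcal N_i}\ \sum_{s:\,s+\tau_{ij}(s)=k}W_{ij}\,g\big(f_i'(x_i(s))-f_j'(x_j(s))\big). \tag{5}
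$$

Here $\mathcal N_i$ is the set of neighbours of $i$. Every executed transfer is subtracted at one end of its link and added at the other. Hence $\sum_ix_i(k)=b$ at all times, under every policy.

For $e=(i,j)$, define the scaled transfer

$$
u_e(k)=\eta\sqrt{W_e}\,g\big(f_i'(x_i(k))-f_j'(x_j(k))\big),
$$

and call $|u_e(k)|$ its *size*. Let $d_e(k)$ be the sum of the late scaled transfers executed on $e$ at step $k$, and let $\Xi(k)=\operatorname{diag}(\xi_e(k))$. With $y=H^{1/2}(x-x^*)$, the dynamics become

$$
y(k+1)=y(k)-Q\,\Xi(k)u(k)-Qd(k). \tag{6}
$$

Put $z=Q^\top y$. For quadratic costs and $g(t)=t$, we have $u=\eta z$. Feasibility places $y$ in the range of $Q$. Hence $\|z\|\ge\sqrt{\lambda_2}\|y\|$, and $y(0)=Qv_0$ for some $v_0$ with $\|v_0\|\le\|y(0)\|/\sqrt{\lambda_2}$.

**Lemma 5.** *Let $\gamma\ge1$, and suppose that every finite delay is at most $\overline\tau$. For every horizon $J$,*

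$$
\sum_{k\le J}\gamma^k\,\mathbb E|d(k)|\le p\,\gamma^{\overline\tau}\sum_{k\le J}\gamma^k\,\mathbb E|u(k)| .
$$

*For $\gamma=1$, this holds with no bound on the delays.*

*Proof.* Each transfer is executed at most once. It is late with probability $p$, independently of its size. ∎

## 5. Convergence Analysis

Section 5.1 identifies the critical probability. Section 5.2 treats the delay-free step-rate and the convergence time. Section 5.3 treats non-quadratic costs.

### 5.1 The Critical Failure Probability

**Theorem 2 (Critical Probability).** *Let the costs be quadratic and $g(t)=t$. Put*

$$
p^*=\frac1{1+\Lambda}.
$$

*(a) If $p<p^*$, there is $\eta_0>0$ such that every $\eta\le\eta_0$ is resilient. Moreover, $\sum_k\mathbb E\|x(k)-x^*\|\le C\|x(0)-x^*\|$, with $C$ independent of the policy. In particular, $x(k)\to x^*$ almost surely.*

*(b) If $p>p^*$, no step-rate is resilient. If in addition $a\eta\lambda_n<2$ and $x(0)\ne x^*$, there is a bounded schedule of delays, fixed in advance and with no losses, for which $\limsup_k\|\mathbb Ex(k)-x^*\|^{1/k}>1$.*

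*(c) If $p>p^*$, $\eta\lambda_n\le1$ and $x(0)\ne x^*$, some policy makes $x(k)$ unbounded with positive probability.*

*Proof of (a).* Assume $\eta\lambda_n\le1$. Let $\Phi_k$ be the product of the first $k$ factors $I-\eta Q\Xi(s)Q^\top$, and let $\overline\Phi=I-a\eta QQ^\top$. Each factor is symmetric with spectrum in $[0,1]$. For $y$ in the range of $Q$, it follows that

$$
\mathbb E\|\Phi_ky\|^2\le(1-a\eta\lambda_2)^k\|y\|^2. \tag{7}
$$

In the identity

$$
(\Phi_k-\overline\Phi^k)y=-\eta\sum_{s<k}\overline\Phi^{\,k-1-s}Q(\Xi(s)-aI)Q^\top\Phi_sy,
$$

the summands are orthogonal in $L^2$. The second moment of the sum is thus at most $k\eta^2\lambda_n^2(1-a\eta\lambda_2)^{k-1}\|y\|^2$. Summing the square roots over $k$ gives

$$
M_\eta:=\eta\sum_{k\ge0}\mathbb E|Q^\top\Phi_kQ|=\Gamma_{a\eta}/a+O(\sqrt\eta).
$$

By Lemma 1, $p\|M_\eta\|\to p\Lambda/a<1$ as $\eta\to0$. Choose $\eta_0$ so that $p\|M_\eta\|<1$ for $\eta\le\eta_0$.

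Let $S_J=\eta\sum_{k\le J}\mathbb E|z(k)|$, which is a finite vector. Solve (6) by variation of constants. The input $d(s)$ is independent of the factors after step $s$, so Lemma 5 gives

$$
S_J\le M_\eta\big(|v_0|+pS_J\big). \tag{8}
$$

Hence $\|S_J\|\le\|M_\eta\|\|v_0\|/(1-p\|M_\eta\|)$ for all $J$ and all policies. ∎

*Proof of (b).* Suppose first that $a\eta\lambda_n\ge2$. If all late transfers are lost, then $\mathbb Ey(k)=\overline\Phi^ky(0)$. This does not tend to zero when $y(0)$ is a top eigenvector of $QQ^\top$.

Now let $a\eta\lambda_n<2$, so that $\overline\Phi$ has norm $\varrho<1$ on the range of $Q$. By Lemma 1, the symmetric matrix $(p/a)\Gamma_{a\eta}$ has a Perron vector $\alpha>0$ with eigenvalue $\nu\ge p\Lambda/a>1$. Consequently

$$
p\eta\sum_{k<N}\alpha^\top|Q^\top\overline\Phi^kQ\mathbf 1_e|\ge\nu\alpha_e-O(\varrho^N). \tag{9}
$$

All implied constants in this proof are independent of $N$.

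Divide time into epochs of $2m+1$ windows, each of $N$ steps. The first window of an epoch is idle. The others are labelled by the pairs $(e,\pm)$. A late transfer issued on $e$ at step $k$ is executed in the next epoch, at the step just before window $(e,\operatorname{sgn}\mathbb Ez_e(k))$, where $\operatorname{sgn}0=+$.

This defines a deterministic schedule recursively, because $\mathbb Ez(k)$ depends only on the delays of earlier transfers. All delays are at most $2(2m+1)N$.

For epoch $l$, let $s_{e,l}^\pm$ be the sum of the positive or negative parts of $p\eta\,\mathbb Ez_e(k)$ over the epoch. Put $\sigma_l=\sum_e\alpha_e(s_{e,l}^++s_{e,l}^-)$. Let $Y_l$ be the norm of $\mathbb Ey$ at the start of epoch $l+1$.

Throughout epoch $l+1$, the mean state is $O(\sigma_l+Y_l)$. At the start of window $(e,\pm)$, it therefore equals

$$
\mp s_{e,l}^\pm\,Q\mathbf 1_e+O\big(\varrho^N(\sigma_l+Y_l)\big).
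$$

Within each window it evolves by $\overline\Phi$. Summing (9) over the windows gives

$$
\sigma_{l+1}\ge\nu\sigma_l-O\big(\varrho^N(\sigma_l+Y_l)\big),\qquad
Y_{l+1}=O\big(\varrho^N(\sigma_l+Y_l)\big).
$$

For large $N$, it follows that $\sigma_{l+1}-Y_{l+1}\ge\frac{1+\nu}2(\sigma_l-Y_l)$. Also $\sigma_0\ge p\eta\,\alpha^\top|z(0)|>0$ and $Y_0\le\varrho^N\|y(0)\|$, so $\sigma_0>Y_0$ for large $N$. Thus $\sigma_l$ grows exponentially, and so does the maximum of $\|\mathbb Ey(k)\|$ over epoch $l$. ∎

Part (c) uses a lemma that also applies to non-quadratic, strongly convex costs. Given $\alpha>0$, the *weight* of a transfer of size $s$ on link $e$ is $\alpha_es$.

**Lemma 6.** *Let $g(t)=t$, $p>0$ and $x(0)\ne x^*$. Assume that, from every feasible state, $x(k)\to x^*$ almost surely if no late transfer is executed. Assume also that there are $\alpha>0$, $N$ and $\delta,c>0$ with the following property.*

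*Suppose that a single late transfer, of size $s$ on link $e$, is executed when $\|x-x^*\|\le\theta\delta s$, where $0<\theta\le1$. If no other late transfer is executed in the next $N$ steps, then the late transfers issued in those steps have sizes at most $(1+\theta)s$ and expected total weight at least $(\alpha_e+c)s$.*

*Then some policy makes $x(k)$ unbounded with positive probability.*

*Proof.* Some transfer issued at step $0$ has size $s_0>0$, and it is late with probability $p$. On that event, place it in a first-in, first-out queue.

At stage $j=1,2,\dots$, let $s$ be the size of the transfer at the head of the queue. Wait until $\|x-x^*\|\le2^{-j}\delta s$ and execute it. Append the nonzero late transfers of the next $N$ steps to the queue. All other late transfers are lost. Every size in the queue is at most $s_0\prod_j(1+2^{-j})\le3s_0$.

Let $Z$ be the total weight of the queue. Its increment in one stage is $O(s)$ and has conditional mean at least $cs$. For a small fixed $\beta>0$, we therefore have $\mathbb E[\exp(-\beta\Delta Z)\mid\text{past}]\le\exp(-\beta cs/2)$. So $\exp(-\beta Z+\frac{\beta c}2\sum s)$ is a nonnegative supermartingale, where the sum is over completed stages.

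Starting from a value $Z_0$, the probability that $Z$ ever falls to $Z_0/2$ is at most $\exp(-\beta Z_0/2)$. If it never does, then $\sum s=\infty$, because everything in the queue is eventually executed. The supermartingale converges, so $Z\to\infty$ almost surely on this event.

Now take levels $R_l=2^lR$ with $R$ large. When $Z$ first exceeds $R_l$, execute together a batch of queued transfers with a common link and sign, of total weight between $R_l/(4m)$ and $R_l/2$. Then resume the stages. Given the initial event, all levels are reached with probability at least

$$
\big(1-\exp(-\beta Z_0/2)\big)\prod_l\big(1-\exp(-\beta R_l/4)\big)>0 .
$$

In that case the batches are unbounded, and hence so is $x(k)$. ∎

*Proof of (c).* We verify the hypotheses of Lemma 6, with the Perron vector $\alpha$ from part (b). Convergence without late executions follows from (7).

After the execution, $y=\pm sQ\mathbf 1_e+O(\theta\delta s)$, and $\|y\|$ does not increase in the following steps. New transfers thus have size at most $(\eta\lambda_n+O(\theta\delta))s\le(1+\theta)s$ for small $\delta$. By Jensen's inequality and (9), the expected total weight of the late ones is at least $(\nu\alpha_e-O(\varrho^N+\delta))s$. Take $N$ large and $\delta$ small. ∎

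Theorems 1 and 2 together give the worst-case law.

**Corollary 1.** *The infimum of $p^*$ over all connected $n$-node networks, link weights and quadratic costs is $\Theta(1/\ln^2n)$.*

### 5.2 Convergence at the Delay-Free Step-Rate

The step-rate in Theorem 2(a) may be small. For failure probabilities of the order in Corollary 1, no reduction is needed.

**Theorem 3 (Delay-Free Step-Rate).** *Let the costs be quadratic, let $\eta$ satisfy (1), and let $|g(t)-t|\le\varepsilon|t|$ for all $t$.*

*(a) If $(2p+\varepsilon)\Lambda_\eta<1$, then $\eta$ is resilient, and $x(k)\to x^*$ almost surely under every policy.*

*(b) If $(2p+\varepsilon)\Lambda_\eta\le1/12$ and every finite delay is at most $\overline\tau$, then*

$$
\mathbb E\|y(k)\|\le\frac{6\sqrt m\,\Lambda_\eta}{\eta\lambda_2}\;2^{-k/(k_0+\overline\tau)}\,\|y(0)\|,
\qquad k_0=\Big\lceil\frac{3\ln n}{\eta\lambda_2}\Big\rceil .
$$

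*Both conditions on $p$ and $\varepsilon$ hold on every network if $2p+\varepsilon\le1/(12C_0\ln^2n)$.*

*Proof.* Put $w=\Xi u-\eta z+d$. Then (6) reads $y(k+1)=(I-\eta QQ^\top)y(k)-Qw(k)$, so

$$
\eta z(k)=K_kv_0-\sum_{s<k}K_{k-1-s}\,w(s).
$$

We have $\mathbb E|\Xi u-\eta z|\le(a\varepsilon+p)\eta\,\mathbb E|z|$ and $|u|\le(1+\varepsilon)\eta|z|$. Define

$$
S_J=\eta\sum_{k\le J}\gamma^k\,\mathbb E|z(k)|,\qquad \widetilde\Gamma=\sum_{k\ge0}\gamma^{k+1}|K_k| .
$$

Lemma 5 gives

$$
S_J\le\widetilde\Gamma|v_0|+\gamma^{\overline\tau}(2p+\varepsilon)\,\widetilde\Gamma S_J. \tag{10}
$$

With $\gamma=1$, this bounds $S_J$ uniformly in $J$ and proves (a).

For (b), take $\gamma=2^{1/(k_0+\overline\tau)}$. Since the $K_k$ are positive semidefinite and $\sum_{k\ge N}K_k=\Pi(I-\eta A)^N$, Cauchy–Schwarz gives $\sum_{k\ge N}|K_k(e,f)|\le(1-\eta\lambda_2)^N$. The times $k\ge k_0$ therefore add at most $\sum_{l\ge1}2^{l+1}n^{-3l}\le6n^{-3}$ to each entry of $\widetilde\Gamma$. Hence

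$$
\|\widetilde\Gamma\|\le2\Lambda_\eta+6mn^{-3}\le3\Lambda_\eta .
$$

Since $\gamma^{\overline\tau}\le2$, inequality (10) yields $\|S_J\|\le6\Lambda_\eta\|v_0\|$. Finally, $\mathbb E\|y(k)\|\le\sqrt{m/\lambda_2}\,\big\|\mathbb E|z(k)|\big\|$. ∎

**Remark 1.** The time constant in (b) is $O(\ln n/(\eta\lambda_2)+\overline\tau)$. Dividing the step-rate by $\overline\tau$ would instead multiply the delay-free time constant by $\overline\tau$. The hypothesis on $g$ covers sufficiently fine log-scale quantization. The proof does not use independence between different links at the same step.

### 5.3 Convergence for Non-Quadratic Costs

**Theorem 4.** *Suppose that each $f_i'$ has slopes in $[\underline h,\overline h]$, where $\underline h>0$.*

*(a) Let the costs be $C^2$ and $g(t)=t$, and define $p^*$ and $\eta_0$ using $h_i=f_i''(x_i^*)$. If $p<p^*$ and $\eta\le\eta_0$, then $\mathbb P(x(k)\to x^*)\ge1-O(\|x(0)-x^*\|)$, uniformly over policies.*

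*(b) Let $0<\kappa\le g(t)/t\le\mathcal K$ for $t\ne0$, and let $\eta\,\overline h\,\mathcal K\|L\|\le1$. Write $\lambda_2(L)$ for the algebraic connectivity. Then $\eta$ is resilient if*

$$
p<\frac{\kappa}{4\mathcal K}\sqrt{\frac{\underline h\,\lambda_2(L)}{\overline h\,\operatorname{tr}L}} .
$$

*(c) Take the torus $\mathbb Z_\ell^3$ with unit weights, so that $n=\ell^3$. Let $b=0$, $g(t)=t$ and $f_i'(t)=\max\{t,t/n\}$. There is an absolute constant $C_2$ such that, if $p>C_2n^{-1/3}$, $\eta\le1/12$ and $x(0)\ne0$, then some policy makes $x(k)$ unbounded with positive probability.*

*Proof.* (a) Given $\delta>0$, on a small ball around $x^*$ we have $|u_e-\eta z_e|\le\delta\eta\|z\|_1$ for all $e$. Modify the process by using $u=\eta z$ outside this ball. Then (8) holds with $pS_J$ replaced by $(pI+\delta\mathbf 1\mathbf 1^\top)S_J$, where $\mathbf 1$ is the all-ones vector. For small $\delta$, this gives $\mathbb E\sum_k\|y(k)\|=O(\|y(0)\|)$. By Markov's inequality, the modified process leaves the ball with probability $O(\|y(0)\|)$. Otherwise it coincides with the original process.

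(b) Let $V=\sqrt{F(x)-F(x^*)}$ and $\widehat z=B^\top\nabla F(x)$. On the feasible set, $V$ is $\sqrt{\overline h/2}$-Lipschitz and $\|\widehat z\|\ge\sqrt{2\underline h\lambda_2(L)}\,V$.

By smoothness, a step with every transfer on time lowers $F$ by at least $\eta\kappa\|\widehat z\|^2/2$. It therefore lowers $V$ by at least $\frac{\eta\kappa}4\sqrt{2\underline h\lambda_2(L)}\,\|\widehat z\|$.

A late transfer perturbs such steps at most twice, once when it is omitted and once when it is executed. Each perturbation has norm $\sqrt{2W_e}|u_e|$, and $\sum_e\sqrt{2W_e}|u_e|\le\eta\mathcal K\sqrt{\operatorname{tr}L}\,\|\widehat z\|$. Summing over time gives

$$
\eta\Big(\frac\kappa4\sqrt{2\underline h\lambda_2(L)}-p\mathcal K\sqrt{2\overline h\operatorname{tr}L}\Big)\sum_k\mathbb E\|\widehat z(k)\|\le V(x(0)).
$$

The bracket is positive by hypothesis.

(c) We verify the hypotheses of Lemma 6 with $\alpha_e=1$. By the choice of $C_2$, we may assume that $\ell$ is large. Without late executions, $F$ does not increase and falls in conditional mean by at least $a\eta\|\widehat z\|^2/2$ per step. Hence $x(k)\to x^*=0$ almost surely. Such a step also multiplies the difference of two states by a column-stochastic matrix, so it is nonexpansive in $\ell_1$.

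Choose $\delta$ so that, after the execution, the state is within $s/\ell$ in $\ell_1$ of $s(\mathbf 1_i-\mathbf 1_j)$, where $i,j$ are the ends of the link. Subsequent transfers then have size at most $3\eta s\le s$.

Let $\widetilde x$ start at $s(\mathbf 1_i-\mathbf 1_j)$ and evolve with the same link states, but with gradient $\max\{t,0\}$. Take $N=\lceil c_1\ell^2/(a\eta)\rceil$, where $c_1$ is a small absolute constant. Count time from the execution. Nonexpansiveness gives

$$
\mathbb E\|x(N)-\widetilde x(N)\|_1\le s/\ell+24a\eta Ns/n=O(s/\ell).
$$

The state $\widetilde x$ is nonnegative off $j$ and nonpositive at $j$. For $v\ne j$, the ratio $\mathbb E\widetilde x_v(N)/s$ is thus the probability that a walk from $i$ is at $v$ at time $N$ and has not visited $j$. This walk jumps along each incident link with probability $a\eta$.

On $\mathbb Z^3$, the walk avoids $j$ forever with an absolute probability $\pi_0>0$. For small $c_1$, Doob's inequality bounds by $\pi_0/4$ the probability that it travels a distance $\ell/3$ by time $N$. For a small absolute constant $c_2$ and large $\ell$, the Berry–Esseen theorem bounds by $\pi_0/4$ the probability that it ends within $c_2\ell$ of $j$. Since distances on the torus are $O(\ell)$,

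$$
\mathbb E\sum_v\operatorname{dist}(v,j)\,x_v(N)\ge\big(\pi_0c_2\ell/2-O(1)\big)s .
$$

This sum starts at $O(s)$, and a transfer changes it by at most its size. The on-time transfers therefore have expected total size $\Omega(\ell s)$. The late ones have $p/a$ times that expected size, which exceeds $2s$ when $C_2$ is large. ∎

## 6. Examples

Both examples have unit weights and $h_i=1$.

**Complete graph.** Here $A=n\Pi$, so $\Gamma=|\Pi|$. Each row of $|\Pi|$ has the diagonal entry $2/n$ and $2(n-2)$ other nonzero entries, all equal to $1/n$. Hence

$$
\Lambda=2-\frac2n,\qquad p^*=\frac n{3n-2}.
$$

For large $n$, a giant component survives any fixed failure probability below $1$. Resilience to delays nevertheless ends near $p=1/3$.

**Ring.** With a cyclic orientation, $A$ is circulant. The norm of a nonnegative circulant matrix is its row sum, so

$$
\Lambda=\int_0^\infty\big\|\,|A\exp(-tA)|\,\big\|\,dt\ge\int_0^\infty\max_i\lambda_i\exp(-t\lambda_i)\,dt=\Omega(\ln n).
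$$

The last step holds because the nonzero eigenvalues range from order $n^{-2}$ to order $1$, with consecutive ratios at most $4$. Thus $p^*\to0$ even with identical costs. Yet $p^*=\Omega(1/\ln^2n)$, whereas the ring has no giant component once $np\to\infty$.

The critical probability $p^*$ can therefore lie on either side of the percolation threshold.

## 7. Conclusions

For quadratic costs, the Laplacian-gradient algorithm has a critical link-failure probability $p^*=1/(1+\Lambda)$. Below it, one step-rate works for all delays. Above it, none does. Every network tolerates a failure probability of order $1/\log^2n$ at the delay-free step-rate, and this order cannot be improved in the worst case.

These results concern transfers that are carried out even when late, as in (5). If both ends of a link can recognize and cancel a late transfer, then (7) shows that every $p<1$ is tolerated. We have not settled the boundary case $p=p^*$, the exact global threshold for non-quadratic costs, or failures that are correlated in time.
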